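\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\bnu}{\bar{\nu}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{A dimension criterion for saddle points of abstract convex functions with respect to quadratic functions}
\author{Claude}
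\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the saddle point problem for a sum $f+g$ of lower semicontinuous functions on $\R^d$ with multipliers of the form $-a\|x\|^2+\langle u,x\rangle$. We determine the pairs whose duality gap vanishes in every relative position. For functions of superquadratic growth the criterion is $\nu(f)+\nu(g)\ge d$, where $\nu$ is the least dimension of a sphere along which a function is in contact with the multipliers. For a $C^2$ function, $\max\{\nu,1\}$ is the least multiplicity of the smallest Hessian eigenvalue. We also give a formula for all functions of at least quadratic growth that have no gap against any convex quadratic.
\end{abstract}

\section{Introduction}

Let $X=\R^d$ and let $\Phi=\Phi_{lsc}^{\R}$ be the class of functions $\phi(x)=-a\|x\|^2+\langle u,x\rangle$ with $(a,u)\in\R\times X$. Our subject is the problem
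\begin{equation}\label{SP}
\inf_{x\in X}\ \sup_{\phi\in\Phi}\ f(x)+\phi(x)-g^*_\Phi(\phi), \tag{SP}
\end{equation}
where $f,g:X\to(-\infty,+\infty]$ are $\Phi$-convex and $g^*_\Phi(\phi)=\sup(\phi-g)$. Bednarczuk and Tran \cite{BT} introduced algorithms of Chambolle--Pock type for \eqref{SP} in order to find global minimizers of the nonconvex sum $f+g$. Their convergence proofs start from a saddle point.

For linear multipliers, Fenchel's theorem supplies such a point. Its main hypothesis, convexity, is checked for $f$ and $g$ separately, and it persists when the functions are tilted or moved. The hypothesis of $\Phi$-convexity cannot do the same work, since every lower semicontinuous (lsc) function with a quadratic minorant satisfies it.

\emph{We ask which properties of $f$ and $g$, taken separately, make the duality gap of \eqref{SP} vanish however $g$ is moved by an isometry and $f$ is tilted by an element of $\Phi$.}

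In abstract convexity, zero duality gap has been related to additivity of support sets \cite{JRW}, to sum rules for $\varepsilon$-subdifferentials \cite{BBKY} and to the intersection property \cite{BS,BT2}. These are joint conditions on the given pair. More explicit results are known when $f$ is quadratic. They include duality for the trust-region subproblem \cite{SW} and its extension by Zeng and Pong \cite{ZP} to $g=\rho(\|\cdot\|^2)$ with $\rho$ convex and nondecreasing. Exact relaxations are also known for a limited number of ball constraints \cite{Beck}, for linear constraints when the smallest eigenvalue of $f$ has large multiplicity \cite{JL}, and for non-intersecting constraints \cite{YAB,JY}. All these conditions are sufficient ones, as is the topological condition for hidden convexity in \cite{CDRS}. Necessary and sufficient conditions for two quadratic constraints are given in \cite{AKW}.

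We answer the question for arbitrary $\Phi$-convex functions. To each function we attach an index $\nu(f)$, the least dimension of its round \emph{contact spheres}. The basic example of a contact sphere is a sphere that is the whole set of minimizers of a coercive $f-\phi$. For functions of superquadratic growth, the results read as follows.
\begin{itemize}
\item The gap vanishes in every position if and only if $\nu(f)+\nu(g)\ge d$ (Theorem~\ref{thm:main}). Neither function has to be convex, quadratic or smooth.
\item If $f$ is $C^2$, then $\max\{\nu(f),1\}$ is the least multiplicity, over all $x$, of the smallest eigenvalue of $\nabla^2f(x)$ (Theorem~\ref{thm:smooth}). Thus, when these multiplicities are at least two for both functions, the existence of global saddle points is decided by a pointwise test on the two Hessians.
\item The functions with no gap against any convex quadratic are exactly those obtained from a convex function by superposing, over its affine parts, caps $(r^2-\|x-c\|^2)_+$ on nested or disjoint balls (Theorem~\ref{thm:foam}). This is a converse to trust-region duality. It contains the radial regularizers of \cite{ZP} and the spherical case of the hollows of \cite{YAB}.
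\end{itemize}
To our knowledge these characterizations are new. Several ideas in the proofs are older. Counting dimensions of faces is the method of Dubins \cite{Dub} and Pataki \cite{Pat}. Stereographic projection, and the isolation of a face by half-spaces followed by Morse theory, come from the theory of tight and taut sets \cite{Ban,Kui}. Topological spheres appear in a related way in the study of compact sets with convex projections \cite{DGW}.

Section~\ref{sec:prelim} introduces contact spheres and a convex model of \eqref{SP} on the unit ball of $\R^{d+1}$. Section~\ref{sec:main} proves the criterion. Section~\ref{sec:smooth} computes the index of a smooth function, and Section~\ref{sec:quad} treats quadratic $f$. Section~\ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{\texorpdfstring{$\Phi$}{Phi}-Convex Functions and the Duality Gap}

We write $\phi=(a,u)$ for elements of $\Phi$ and put $Q=\{\phi+c:\phi\in\Phi,\ c\in\R\}$. The indicator function of a set $K$ is $\iota_K$. A function is \emph{$\Phi$-convex} if it is the supremum of its minorants from $Q$. For proper $f$ this means that $f$ is lsc and
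\[
f_\infty:=\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|^2}>-\infty ,
\]
see \cite[Proposition 6.3]{Rub}. We call $f$ \emph{superquadratic} if $f_\infty=+\infty$. The subdifferential $\partial_\Phi f(x)$ consists of those $\phi\in\Phi$ for which $x$ minimizes $f-\phi$.

For proper $\Phi$-convex $f$ and $g$, the primal and dual values of \eqref{SP} are
\[
P(f,g)=\inf(f+g),\qquad D(f,g)=\sup_{\phi\in\Phi}\bigl\{\inf(f+\phi)+\inf(g-\phi)\bigr\}.
\]
We always have $D\le P$. A saddle point exists if and only if the two values are equal and attained. Both values are symmetric in $f$ and $g$, and they do not change when an element of $Q$ is moved from one function to the other. If $f_\infty+g_\infty<0$, then $D=-\infty$. We leave aside this case and the borderline one, and consider pairs with $f_\infty+g_\infty>0$.

Two results from convex analysis will be used repeatedly.
\begin{itemize}
\item[(F)] \cite[Theorem 31.1]{Roc} Let $H_1,H_2$ be proper lsc convex functions on $\R^n$. Then
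\[
\inf(H_1+H_2)=\sup_p\bigl\{\inf(H_1+\langle p,\cdot\rangle)+\inf(H_2-\langle p,\cdot\rangle)\bigr\}
\]
if both domains are bounded, so that the conjugates are finite everywhere. The equality also holds if the relative interiors of the domains meet, and then the supremum is attained.
\item[(H)] \cite[Corollary 3.47]{RW} If $F$ is proper and lsc on $\R^n$ and $F(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$, then its convex hull is proper and lsc. The infimum over convex combinations that defines the hull is attained wherever it is finite.
\end{itemize}

\subsection{Contact Spheres}

Let $\hX=X\cup\{\infty\}$. We call $f:\hX\to(-\infty,+\infty]$ \emph{admissible} if it is lsc on $X$ and $f(\infty)\le f_\infty$. Sums of admissible functions are admissible. Unless another value is specified, a $\Phi$-convex function is extended by $f(\infty)=f_\infty$. Put
\[
e(x)=(1,x,\|x\|^2)\quad(x\in X),\qquad e(\infty)=(0,0,1).
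\]
The elements of $Q$ are then the linear functions of $e(x)$ on all of $\hX$. In particular, $q(\infty)$ is the coefficient of $\|x\|^2$ in $q$, so adding a constant on $X$ does not change the value at $\infty$.

A \emph{round $j$-sphere} is a Euclidean sphere of positive radius in a $(j+1)$-dimensional affine subspace of $X$. For $j=0$ it is a pair of points. A \emph{flat $j$-sphere} is a set $M\cup\{\infty\}$, where $M$ is a $j$-dimensional affine subspace. Below, a \emph{family} is a finite collection of points of $\hX$ with positive weights.

\begin{definition}\label{def:contact}
Let $f$ be admissible. A round or flat sphere $S$ is a \emph{contact sphere} of $f$ if $f$ is finite on $S$ and, for all families $(\alpha_i,x_i)$ in $S$ and $(\beta_j,z_j)$ in $\hX$,
\begin{equation}\label{eq:contact}
\sum_i\alpha_ie(x_i)=\sum_j\beta_je(z_j)\quad\Longrightarrow\quad\sum_i\alpha_if(x_i)\le\sum_j\beta_jf(z_j),
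\end{equation}
with strict inequality unless every $z_j$ lies in $S$. We denote by $\nu(f)$ the least dimension of a round contact sphere, and by $\bnu(f)$ the least dimension of any contact sphere, with $\min\emptyset=+\infty$.
\end{definition}

For superquadratic $f$ all contact spheres are round, so $\bnu(f)=\nu(f)$. In that case \eqref{eq:contact} says that moving mass off $S$, while keeping its mean and total variance, strictly increases the average of $f$.

If $q\in Q$, $f-q\ge0$ on $\hX$, and the zero set of $f-q$ is a sphere, then this sphere is a contact sphere. Adding an element of $Q$ to $f$ does not change its contact spheres. An isometry $T$ of $X$ acts on the vectors $e(x)$ by an invertible linear map that fixes $e(\infty)$. Hence the contact spheres of $f\circ T$ are the preimages of those of $f$, and both operations preserve $\nu$ and $\bnu$.

\begin{example}\label{ex:convex}
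Let $f=h\circ A$ be proper, with $h$ lsc convex and $A$ linear, and set $f(\infty)=0$. This function is admissible, and $f_\infty=0$ if $\ker A\ne\{0\}$. We claim that
\[
\nu(f)=+\infty,\qquad \bnu(f)\ge\dim\ker A .
\]
Both statements come from the identity
\[
e(x+w)+e(x-w)=2e(x)+2\|w\|^2e(\infty).
\]
If a contact sphere $S$ contains two distinct points $x\pm w\in X$, then convexity and \eqref{eq:contact} force $\infty\in S$. So $S$ is flat. If $x\in S\cap X$ and $w\in\ker A$, the identity read from right to left gives $x\pm w\in S$. For $f=\|A\cdot\|^2$ the zero set $\ker A\cup\{\infty\}$ is a contact sphere, so $\bnu(f)=\dim\ker A$.
\end{example}

\subsection{The Convex Envelope on the Ball}

Let $\B$ be the closed unit ball of $X\times\R$, let $\Sigma$ be its boundary, and let $N=(0,1)$. Define
\[
\omega(x)=1+\|x\|^2,\quad\omega(\infty)=1,\qquad \pi(x)=\frac{(2x,\|x\|^2-1)}{1+\|x\|^2},\quad\pi(\infty)=N .
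\]
The bijection $\pi:\hX\to\Sigma$ carries the $j$-spheres onto the sections of $\Sigma$ by $(j+1)$-dimensional affine subspaces that meet $\inter\B$. The linear isomorphism $(y_0,y_1,y_2)\mapsto(y_0+y_2,2y_1,y_2-y_0)$ sends $e(x)$ to $\omega(x)(1,\pi(x))$. For $s\ge\|x\|^2$ it sends $(1,x,s)$ to $(1+s)(1,m(x,s))$, where
\[
m(x,s)=\frac{(2x,s-1)}{1+s}\in\B .
\]
This point lies in $\inter\B$ exactly when $s>\|x\|^2$.

The \emph{lift} of an admissible $f$ equals $f(x)/\omega(x)$ at $\pi(x)$ and $+\infty$ outside $\Sigma$. It is lsc. We denote its convex hull by $E_f$. By (H), $E_f$ is lsc and
\begin{equation}\label{eq:env}
E_f(m)=\min\Bigl\{\sum_j\beta_jf(z_j):\ \sum_j\beta_j\,\omega(z_j)\,(1,\pi(z_j))=(1,m)\Bigr\}\qquad(m\in\B),
\end{equation}
the minimum being taken over families in $\hX$. The points of $\Sigma$ are extreme in $\B$, so $E_f$ agrees with the lift on $\Sigma$. The functions $E_q$ with $q\in Q$ are exactly the affine functions on $\B$. Moreover,
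\[
E_{f+q}=E_f+E_q,\qquad E_f+E_g\le E_{f+g}.
\]

\begin{lemma}\label{lem:sep}
Let $f,g$ be admissible and not identically $+\infty$.
\begin{enumerate}[label=\roman*.]
\item If $E_f+E_g>0$ on $\B$, there is $q\in Q$ with $f+q>0$ and $g-q>0$ on $\hX$.
\item If $E_f+E_g\ge0$ on $\B$, $f$ is finite on $X$, and $g$ is finite at two or more points of $\hX$, there is $q\in Q$ with $f+q\ge0$ and $g-q\ge0$ on $\hX$.
\item Let $f,g$ be proper $\Phi$-convex, with $f(\infty)=f_\infty$ and $g(\infty)=g_\infty$. If $E_f(m)+E_g(m)<0$ for some $m\in\inter\B$, then $D(f,g)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the infimum of $E_f+E_g$ is positive by compactness, and (F) applies because the domains are bounded. In (ii), $\dom E_f$ contains $\inter\B$, which contains the relative interior of $\dom E_g$. So (F) applies with attainment. In both cases we obtain an affine function $E_q$ between $-E_f$ and $E_g$, strictly so in (i), and we restrict it to $\Sigma$.

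For (iii), take a real $c<D(f,g)$. There is $q\in Q$ with $f+q-c\ge0$ and $g-q\ge0$ on $X$. Dividing by $\|x\|^2$ extends these inequalities to $\infty$. Taking envelopes and adding gives $E_f(m)+E_g(m)\ge cE_1(m)$, where $E_1(m)=(1-m_{d+1})/2>0$. Hence $D(f,g)\le(E_f(m)+E_g(m))/E_1(m)<0$.
\end{proof}

Let $H$ be a proper lsc convex function with domain in $\B$. A \emph{cell} of $H$ is the projection to $\B$ of a nonempty face of $\epi H$ contained in the graph of $H$. Such a face is closed, and $H$ is affine on its projection. Thus cells are compact convex sets, and nonempty faces of cells are cells. For the elementary properties of faces we refer to \cite[\S18]{Roc}.

\begin{lemma}\label{lem:cells}
The following hold.
\begin{enumerate}[label=\roman*.]
\item Each $m\in\dom H$ lies in the relative interior of a unique cell $C_H(m)$. If $H=H_1+H_2$ with $H_1,H_2$ of the same kind, then $C_H(m)=C_{H_1}(m)\cap C_{H_2}(m)$ and
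\begin{equation}\label{eq:dim}
\dim C_H(m)\ge\dim C_{H_1}(m)+\dim C_{H_2}(m)-(d+1).
\end{equation}
\item Let $f$ be admissible. The one-point cells of $E_f$ lie in $\Sigma$. A sphere $S$ is a contact sphere of $f$ if and only if $\conv\pi(S)$ is a cell of $E_f$.
\item Every cell $C$ of $E_f$ of positive dimension has a face $\conv\pi(S)$ with $S$ a contact sphere. Consequently $\dim C\ge\bnu(f)+1$, and $\dim C\ge\nu(f)+1$ if $N\notin C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $p=(m,H(m))$ lies in the relative interior of a unique face of $\epi H$. That face is the union of $\{p\}$ and all segments in $\epi H$ having $p$ in their relative interior. By convexity, these segments lie in the graph. So $C_H(m)$ is the union of $\{m\}$ and all segments, with $m$ in their relative interior, on which $H$ is finite and affine. A sum of two convex functions is affine on a segment exactly when both terms are. This gives the intersection formula. Since $m$ is relatively interior to both cells, \eqref{eq:dim} follows.

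(ii) By \eqref{eq:env}, $\epi E_f$ is the convex hull of the epigraph of the lift. Its extreme points therefore lie over $\Sigma$. Now let $f$ be finite on $S$, and let $Z$ be the convex hull of the graph of the lift over $\pi(S)$. The weak inequality in \eqref{eq:contact} says that $Z$ lies in the graph of $E_f$. Given this, the strict inequality says that a convex combination of points of the epigraph of the lift, with positive weights, belongs to $Z$ only if all these points do. This is the statement that $Z$ is a face. Conversely, if $\conv\pi(S)$ is a cell, then $E_f$ is finite and affine on it, so the corresponding face is $Z$.

(iii) Let $C'$ be a face of $C$ of least positive dimension. Its relative boundary consists of one-point cells, so it lies in $\Sigma$. Hence $C'=\B\cap\aff C'=\conv\pi(S)$ for a sphere $S$ of dimension $\dim C'-1$. By (ii), $S$ is a contact sphere. It is round if $N\notin C$.
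\end{proof}

\section{The Dimension Criterion}\label{sec:main}

The next two propositions give the two directions of the criterion. The first also bounds the index of a sum.

\begin{proposition}\label{prop:sum}
Let $f,g$ be admissible and suppose that
\[
n:=\min\{\nu(f)+\bnu(g),\ \bnu(f)+\nu(g)\}-d\ \ge0 .
\]
Then $E_f+E_g=E_{f+g}$ and $\nu(f+g)\ge n$, where the sum is taken on $\hX$.
\end{proposition}

\begin{proof}
Put $H=E_f+E_g$. If $H\equiv+\infty$, there is nothing to prove. Let $m\in\dom H\cap\inter\B$. The cells of $E_f$ and $E_g$ at $m$ have positive dimension. If both contain $N$, then so does $C_H(m)$. Otherwise their dimensions add up to at least $n+d+2$, by Lemma~\ref{lem:cells}(iii). In view of \eqref{eq:dim},
\begin{equation}\label{eq:alt}
N\in C_H(m)\qquad\text{or}\qquad\dim C_H(m)\ge n+1 .
\end{equation}
In particular, all one-point cells of $H$ lie in $\Sigma$, where $H=E_{f+g}$. Every cell of $H$ is the convex hull of its extreme points, which are one-point cells, and $H$ is affine on it. Convexity of $E_{f+g}$ now gives $E_{f+g}\le H$, so the two functions coincide. Finally, if $S$ is a round contact sphere of $f+g$, apply \eqref{eq:alt} at a relative interior point of $\conv\pi(S)$ to get $\dim S\ge n$.
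\end{proof}

We say that two spheres $S,S'$ are \emph{linked at $m$} if $m\in\inter\B$ and $\aff\pi(S)\cap\aff\pi(S')=\{m\}$. For $m=m(x,s)$ with $s>\|x\|^2$, this means that the linear spans of $e(S)$ and $e(S')$ meet exactly in the line spanned by $(1,x,s)$.

\begin{proposition}\label{prop:link}
Let $f,g$ be admissible, with contact spheres that are linked at $m$. Then there is $q\in Q$ such that
\[
f+q+g>0\ \text{ on }\hX,\qquad E_{f+q}(m)+E_g(m)<0 .
\]
\end{proposition}

\begin{proof}
Let $S,S'$ be the two spheres. The point $m$ is relatively interior to the cells $\conv\pi(S)$ and $\conv\pi(S')$. By Lemma~\ref{lem:cells}(i), $\{m\}$ is a cell of $H=E_f+E_g$. If $E_{f+g}(m)=H(m)$, then $(m,H(m))$ is also an extreme point of the smaller set $\epi E_{f+g}$. This is impossible, since $m\notin\Sigma$. Hence $H(m)<E_{f+g}(m)$. As $E_{f+g}$ is lsc and convex, there is an affine function $\ell$ with $\ell<E_{f+g}$ on $\B$ and $\ell(m)>H(m)$. Take $q$ with $E_q=-\ell$.
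\end{proof}

We can now state the criterion.

\begin{theorem}\label{thm:main}
Let $f,g:\R^d\to(-\infty,+\infty]$ be proper $\Phi$-convex functions. The following are equivalent.
\begin{enumerate}[label=\roman*.]
\item $P(f+\phi,g\circ T)=D(f+\phi,g\circ T)$ for every isometry $T$ and every $\phi=(a,u)\in\Phi$ with $a<f_\infty+g_\infty$.
\item $\nu(f)+\bnu(g)\ge d$ and $\bnu(f)+\nu(g)\ge d$.
\end{enumerate}
If $f$ is real-valued and $\dom g$ contains at least two points, they are also equivalent to:
\begin{enumerate}[label=\roman*.,start=3]
\item For all $T$ and $\phi$ as in (i), problem \eqref{SP} for the pair $(f+\phi,g\circ T)$ has a saddle point.
\end{enumerate}
For superquadratic $f$ and $g$, every $\phi$ is allowed and (ii) reads $\nu(f)+\nu(g)\ge d$.
\end{theorem}

\begin{proof}
Assume (ii). By invariance of the indices, it suffices to treat $T=\mathrm{Id}$ and $\phi=0$, with $f_\infty+g_\infty>0$. For real $c<P(f,g)$ we have $(f-c)+g>0$ on $\hX$. Proposition~\ref{prop:sum} and \eqref{eq:env} give
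\[
E_{f-c}+E_g=E_{f-c+g}>0 .
\]
By Lemma~\ref{lem:sep}(i), there is $q\in Q$ with $f+q>c$ and $g-q>0$ on $X$. Thus $D(f,g)\ge c$, which proves (i).

Under the additional hypotheses, $f+g$ is proper, lsc and coercive, so $P(f,g)$ is finite and attained. The same argument with $c=P(f,g)$ and Lemma~\ref{lem:sep}(ii) shows that $D(f,g)$ is attained. This proves (iii). Clearly (iii) implies (i).

Now assume that (ii) fails. Then $f$ and $g$ have contact spheres, at least one of them round, whose dimensions add up to at most $d-1$. We show that such spheres are linked in a suitable relative position. Name them $S$ and $S'$ so that $S'$ is round, of radius $r$, and let $i$ and $j$ be their dimensions.

Suppose first that $S=V\cup\{\infty\}$, where we may assume $0\in V$. Since $j+1\le d-i$, we can place $S'$ with centre $0$ in a $(j+1)$-dimensional subspace $V'\subset V^\perp$. The spans of $e(S)$ and $e(S')$ are
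\[
\{y_1\in V\}\qquad\text{and}\qquad\{y_1\in V',\ y_2=r^2y_0\}.
\]
They meet in the line spanned by $(1,0,r^2)$.

Suppose next that $S$ is round, with centre $0$ and radius $R$, in a subspace $V$ of dimension $i+1$. Since $(i+1)+(j+1)\le d+1$, there is a $(j+1)$-dimensional subspace $V'$ with $V\cap V'=\R w$ and $\|w\|=1$. Place $S'$ in $V'$ with centre $\kappa w$, where $\kappa=\sqrt{R^2+r^2}$. The two spans are
\[
\{y_1\in V,\ y_2=R^2y_0\}\qquad\text{and}\qquad\{y_1\in V',\ y_2-2\kappa\langle w,y_1\rangle+R^2y_0=0\}.
\]
They meet in the line spanned by $(1,R^2w/\kappa,R^2)$, and $R^2>R^4/\kappa^2$.

In either case there is an isometry $T$ such that $f$ and $g\circ T$ have linked contact spheres. Let $q=\phi+c$, with $\phi=(a,u)$, be given by Proposition~\ref{prop:link}. The inequality $f+q+g\circ T>0$ yields $a<f_\infty+g_\infty$ at $\infty$, and $P(f+q,g\circ T)\ge0$ on $X$. By Lemma~\ref{lem:sep}(iii), $D(f+q,g\circ T)<0$. The constant $c$ does not affect the gap, so (i) fails.
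\end{proof}

The theorem also decides when the sum rule holds.

\begin{corollary}\label{cor:sumrule}
Let $f,g$ be real-valued, lsc and superquadratic. Then
\[
\partial_\Phi(f+g\circ T)(x)=\partial_\Phi f(x)+\partial_\Phi(g\circ T)(x)
\]
for all $x\in X$ and all isometries $T$ if and only if $\nu(f)+\nu(g)\ge d$.
\end{corollary}

\begin{proof}
The inclusion $\supset$ always holds. An element $-\phi$ lies in the left side exactly when $x$ minimizes $f+\phi+g\circ T$, and such an $x$ exists for every $\phi$. For this $x$, the element $-\phi$ lies in the right side exactly when there is $\psi\in\Phi$ such that $x$ minimizes both $f+\phi+\psi$ and $g\circ T-\psi$. This holds if and only if the pair $(f+\phi,g\circ T)$ has a saddle point. Now apply Theorem~\ref{thm:main}.
\end{proof}

The index $\nu(g)$ can be read as the number of linear measurements that a regularizer $g$ tolerates.

\begin{corollary}\label{cor:meas}
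Let $g$ be proper $\Phi$-convex and let $1\le k\le d-1$. Consider the proper functions $f=h\circ A+\phi$, where $h$ is lsc convex, $\rank A\le k$, and $\phi=(a,u)$ with $a<g_\infty$. If $\nu(g)\ge k$, then $P(f,g)=D(f,g)$ for all such $f$. If $\nu(g)<k$, there is a gap for some such $f$ with $h=\|\cdot-y\|^2$.
\end{corollary}

\begin{proof}
The first statement follows from Example~\ref{ex:convex} and Theorem~\ref{thm:main}. For the second, apply the theorem to $g$ and $\|A\cdot\|^2$ with $\rank A=k$, letting the isometry act on the latter function.
\end{proof}

\section{The Smooth Setting}\label{sec:smooth}

Definition~\ref{def:contact} is global. In this section we show that for smooth functions the index can be computed pointwise, apart from the distinction between the values $0$ and $1$. We begin with a property of functions of positive index.

\begin{lemma}\label{lem:local}
Let $f$ be admissible, with $f(\infty)>0$ and $\nu(f)\ge1$. Then every strict local minimizer of $f$ on $X$ is a global minimizer on $X$.
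\end{lemma}

\begin{proof}
We may assume that the local minimizer is $0$ and that $f(0)=0$. Suppose that $f$ takes a negative value. It is positive on a punctured neighbourhood of $0$ and outside a large ball. Hence $t=\sup_{x\ne0}\,(-f(x)/\|x\|^2)$ is positive and attained. The function $f_t=f+t\|\cdot\|^2$ is nonnegative on $\hX$, and its zero set is $\{0\}\cup K$, where $K\subset X\setminus\{0\}$ is compact and nonempty.

By \eqref{eq:env}, the set of minimizers of $E_{f_t}$ is $C=\conv\pi(\{0\}\cup K)$. This is a cell that does not contain $N$. The point $p=\pi(0)$ lies outside the compact convex set $\conv\pi(K)$. So the cone generated by $C-p$ is closed and pointed, and it has an extreme ray. This ray gives a one-dimensional face of $C$. By Lemma~\ref{lem:cells}(iii), $\nu(f)=\nu(f_t)=0$, a contradiction.
\end{proof}

For $f\in C^2(X)$, let $\lambda_1(x)$ be the smallest eigenvalue of $\nabla^2f(x)$, and put
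\[
\mu(f)=\min\bigl\{\dim\ker\bigl(\nabla^2f(x)-\lambda_1(x)I\bigr):\ x\in X,\ \lambda_1(x)<2f_\infty\bigr\},
\]
again with $\min\emptyset=+\infty$. For superquadratic $f$ the minimum is over all of $X$.

\begin{theorem}\label{thm:smooth}
Let $f\in C^2(\R^d)$ with $f_\infty>-\infty$. Then $\mu(f)=\max\{\nu(f),1\}$.
\end{theorem}

\begin{proof}
Since $\mu(f)\ge1$, it suffices to prove the following two claims.

\emph{Step 1: $\nu(f)\le\mu(f)$.} Consider a point, which we take to be $0$, where $\lambda_1(0)<2f_\infty$. Let $k$ be the multiplicity of $\lambda_1(0)$, and let $M$ be the orthogonal complement of its eigenspace. Suppose that $\nu(f)\ge k+1$.

Choose $b$ such that $-2b$ is larger than $\lambda_1(0)$, smaller than $2f_\infty$, and smaller than all other eigenvalues of $\nabla^2f(0)$. Put
\[
\varphi=f-f(0)-\langle\nabla f(0),\cdot\rangle+b\|\cdot\|^2 .
\]
Then $\varphi(\infty)>0$. The matrix $\nabla^2\varphi(0)$ has a negative eigenvalue and is positive definite on $M$.

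Let $g=\iota_M$, with $g(\infty)=0$. By Example~\ref{ex:convex}, $\nu(g)=+\infty$ and $\bnu(g)\ge d-k$. Proposition~\ref{prop:sum} gives $E_\varphi+E_g=E_{\varphi+g}$ and $\nu(\varphi+g)\ge1$. The origin is a strict local minimizer of $\varphi+g$, so $\varphi+g\ge0$ on $\hX$ by Lemma~\ref{lem:local}. Lemma~\ref{lem:sep}(ii) now provides $q\in Q$ with
\[
\varphi+q\ge0\ \text{ on }X,\qquad q\le0\ \text{ on }M\cup\{\infty\}.
\]
Thus $q(0)=0$, and $0$ minimizes $\varphi+q$. It follows that $\nabla^2\varphi(0)\succeq-2q(\infty)I\succeq0$, a contradiction.

\emph{Step 2: if $\mu(f)\ge2$, then $\nu(f)\ge\mu(f)$.} Suppose that $S$ is a round contact sphere of dimension $j<\mu(f)$. Let $U\subset X$ be a bounded open neighbourhood of $S$ that retracts onto $S$.

We first isolate $S$. Let $f_1$ equal $f$ on $\hX\setminus U$, let $f_2$ equal $-f$ on $S$, and let both be $+\infty$ elsewhere. These functions are admissible. By \eqref{eq:env} and the strict inequality in \eqref{eq:contact}, $E_{f_1}+E_{f_2}>0$ on $\B$. Lemma~\ref{lem:sep}(i) gives $q\in Q$ such that $\varphi=f+q$ is positive on $\hX\setminus U$ and negative on $S$. By compactness, $\varphi/\omega$ is bounded away from zero on both sets. In particular, $\varphi$ is coercive and
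\begin{equation}\label{eq:isolate}
S\subset\{x\in X:\varphi(x)<0\},\qquad\{x\in X:\varphi(x)\le0\}\subset U .
\end{equation}
These properties persist under perturbations bounded by a small multiple of $\omega$.

Put $b=q(\infty)$, so that $f_\infty+b>0$ and $\nabla^2\varphi=\nabla^2f+2bI$. If $\nabla^2\varphi(x)$ has a negative eigenvalue, then $\lambda_1(x)<-2b<2f_\infty$. In that case it has at least $\mu(f)$ negative eigenvalues.

By Sard's theorem for the $C^1$ map $\nabla\varphi:\R^d\to\R^d$, adding a small linear function makes all critical points of $\varphi$ nondegenerate. The Hessian is unchanged, so
\begin{equation}\label{eq:index}
\text{every critical point of $\varphi$ is nondegenerate, of Morse index $0$ or at least $\mu(f)$.}
\end{equation}
Property \eqref{eq:index} is an open condition on the pair $(\nabla\varphi(x),\nabla^2\varphi(x))$. Since $C^\infty$ functions are dense in the strong $C^2$ topology \cite[Chapter 2]{Hir}, we may assume that $\varphi$ is $C^\infty$. After adding a small constant, $0$ is a regular value.

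Write $M^t=\{x\in X:\varphi(x)\le t\}$. These sets are compact. For regular values $s<t$, the set $M^t$ is obtained from $M^s$, up to homotopy, by attaching an $i$-dimensional disc for each critical point of index $i$ with value in $(s,t)$ \cite[\S3]{Mil}. Hence \eqref{eq:index} gives
\begin{equation}\label{eq:hom}
H_i(M^t,M^s;\mathbb Z)=0\qquad(1\le i<\mu(f)).
\end{equation}
By \eqref{eq:isolate}, $M^0$ retracts onto $S$. If $j\ge1$, this gives $H_j(M^0;\mathbb Z)\ne0$, contrary to \eqref{eq:hom} with $t=0$ and $M^s=\emptyset$. If $j=0$, the two points of $S$ lie in different components of $M^0$, while the segment joining them lies in $M^t$ for a large regular value $t$. Then $H_0(M^0;\mathbb Z)\to H_0(M^t;\mathbb Z)$ is not injective, contrary to \eqref{eq:hom} with $i=1$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:smooth} together give the pointwise test.

\begin{corollary}\label{cor:smooth}
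Let $f,g\in C^2(\R^d)$ be superquadratic, with $\mu(f)\ge2$ and $\mu(g)\ge2$. Problem \eqref{SP} has a saddle point for every pair $(f+\phi,g\circ T)$, with $\phi\in\Phi$ and $T$ an isometry, if and only if
\[
\mu(f)+\mu(g)\ge d .
\]
\end{corollary}

\begin{remark}
The algorithms of \cite{BT} use $\Phi$-subgradients of $f$, which are defined by a global inequality. For superquadratic $f\in C^2(X)$ with $\mu(f)\ge2$, they are explicit:
\[
\partial_\Phi f(x)=\{(a,\nabla f(x)+2ax):\ 2a\ge-\lambda_1(x)\}.
\]
The inclusion $\subset$ is the second-order necessary condition for a minimum. For $2a>-\lambda_1(x)$, the converse follows from Theorem~\ref{thm:smooth} and Lemma~\ref{lem:local}. The case of equality follows by passing to the limit.
\end{remark}

\section{The Case of a Quadratic Function}\label{sec:quad}

We now take $f$ quadratic and describe the functions $g$ explicitly. Throughout this section $d\ge2$.

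\begin{definition}
A \emph{foam} is a possibly empty union $V$ of pairwise disjoint open balls in $X$. We put $\tau_V(x)=r^2-\|x-c\|^2$ if $x$ lies in the ball $B(c,r)$ of $V$, and $\tau_V(x)=0$ if $x\notin V$.
\end{definition}

The function $\tau_V+\|\cdot\|^2$ is convex, being the supremum of $\|\cdot\|^2$ and the affine functions $2\langle c,\cdot\rangle+r^2-\|c\|^2$. It is affine on each ball of $V$. If $V'\subset V$ are foams, each ball $B'$ of $V'$ lies in a ball of $V$. On the closure of $B'$, the difference $\tau_V-\tau_{V'}$ is affine, and it is nonnegative on $\partial B'$. Hence $\tau_{V'}\le\tau_V$.

\begin{theorem}\label{thm:foam}
Let $g$ be proper and lsc, with $g_\infty>0$. The following are equivalent.
\begin{enumerate}[label=\roman*.]
\item $P(f,g)=D(f,g)$ for every convex quadratic function $f$.
\item There are a proper lsc convex function $h$ and a nonincreasing family of foams $(V_t)_{t\ge0}$ such that $h$ is finite and affine on each ball of $V_0$, and
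\begin{equation}\label{eq:layer}
g(x)=h(x)+\int_0^\infty\tau_{V_t}(x)\,dt\qquad(x\in X).
\end{equation}
\end{enumerate}
In that case one can take for $h$ the convex hull of $g$, and for $V_t$ the set where $g+t\|\cdot\|^2$ exceeds its convex hull.
\end{theorem}

\begin{proof}
Assume (ii). Write $f=f_0+b\|\cdot\|^2$, where $b\ge0$ and $f_0$ is a convex quadratic whose Hessian has a null vector $w\ne0$. Put
\[
h_b=h+\int_0^b\bigl(\tau_{V_t}+\|\cdot\|^2\bigr)\,dt .
\]
The integral is a finite convex function, so $h_b$ is proper, lsc and convex. It is finite and affine on each ball of $V_b$. Moreover $h_b\le g+b\|\cdot\|^2$, with equality outside $V_b$.

If $x$ lies in a ball of $V_b$, then $f_0+h_b$ is affine on the open chord through $x$ in direction $w$. By lower semicontinuity, its value at one of the endpoints is at most its value at $x$. The endpoints lie outside $V_b$. Therefore $P(f,g)=\inf(f_0+h_b)$. By (F), using the multipliers $\phi=(b,u)$,
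\[
P(f,g)=\sup_u\bigl\{\inf(f_0+\langle u,\cdot\rangle)+\inf(h_b-\langle u,\cdot\rangle)\bigr\}\le D(f,g).
\]

Conversely, assume (i). Let $g_0$ be the admissible function that equals $g$ on $X$ and $0$ at $\infty$.

\emph{Step 1: $\nu(g_0)\ge d-1$.} Suppose that $S$ is a round contact sphere of $g_0$ of dimension at most $d-2$. Since $g(\infty)\ge g_0(\infty)$, it is also a contact sphere of $g$, and $E_g=E_{g_0}$ on $\conv\pi(S)$. Let $\Lambda$ be a line through the centre of $S$ orthogonal to $\aff S$, and let $f=\operatorname{dist}^2(\cdot,\Lambda)$. Then $\Lambda\cup\{\infty\}$ is a contact sphere of $f$. As computed in the proof of Theorem~\ref{thm:main}, it is linked with $S$ at some point $m$.

Proposition~\ref{prop:link}, applied to $f$ and $g_0$, gives $q\in Q$ with $f+q+g_0>0$ on $\hX$ and $E_{f+q}(m)+E_g(m)<0$. At $\infty$ we get $q(\infty)>0$, so $f+q$ is a convex quadratic. By Lemma~\ref{lem:sep}(iii), $D(f+q,g)<0\le P(f+q,g)$, contrary to (i).

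\emph{Step 2: construction of the foams.} Fix $t\ge0$ and put $g_t=g_0+t\|\cdot\|^2$. Then $g_t(\infty)=t\ge0$ and $\nu(g_t)\ge d-1$. Let $h_t$ be the convex hull of $g_t$ on $X$. By (H), it is proper and lsc, with domain $\Omega=\conv\dom g$. Put $V_t=\{x\in X:h_t(x)<g_t(x)\}$.

For $x\in\Omega$ and $s\ge\|x\|^2$, define
\[
\Gamma(s)=(1+s)E_{g_t}(m(x,s))=\min\Bigl\{\sum_j\beta_jg_t(z_j):\ \sum_j\beta_je(z_j)=(1,x,s)\Bigr\}.
\]
Deleting a mass at $\infty$ from a family decreases $s$ and does not increase the cost. Together with (H), this shows that $\min_s\Gamma(s)=h_t(x)$. Since $\Gamma$ is lsc, it has a least minimizer $s_t(x)$. A family that attains $\Gamma(s_t(x))$ has no mass at $\infty$. Also, $\Gamma(\|x\|^2)=g_t(x)$, so $s_t(x)>\|x\|^2$ if and only if $x\in V_t$.

Let $x\in V_t$, put $s=s_t(x)$, and let $C$ be the cell of $E_{g_t}$ at $m=m(x,s)\in\inter\B$. If $N\in C$, then $m=\theta N+(1-\theta)m'$ with $m'\in C$ and $0<\theta<1$. As $E_{g_t}$ is affine on $C$, this would give an optimal family with mass at $\infty$. So $N\notin C$, and $\dim C\ge d$ by Lemma~\ref{lem:cells}(iii). If $\dim C=d+1$, then $\Gamma$ is affine near its minimizer $s$, hence constant there, contrary to the choice of $s$. So $\dim C=d$. The face provided by Lemma~\ref{lem:cells}(iii) has dimension at least $d$ and must be $C$ itself. Thus $C=\conv\pi(S)$, where $S$ is the boundary of an open ball $B=B(c,r)$.

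The vector $(1,x,s)$ is represented by an optimal family in $S$. Averaging the equation $\|z-c\|^2=r^2$ over this family gives
\begin{equation}\label{eq:var}
s-\|x\|^2=r^2-\|x-c\|^2 ,
\end{equation}
so $x\in B$. Since $E_{g_t}$ is affine on $C$, the function $g_t$ agrees on $S$ with an element of $Q$, and hence with an affine function $l$ on $X$. Then $h_t\le l$ on the closure of $B$, with equality at the interior point $x$. By convexity, $h_t=l$ on the closure of $B$. In particular, $S\cap V_t=\emptyset$.

Suppose that some $y\in B$ satisfies $g_t(y)=h_t(y)$. Write $x$ as a convex combination of $y$, with positive weight, and a point of $S$. This family has cost $l(x)=h_t(x)$. Its average of $\|z-c\|^2$ is less than $r^2$, so its second moment is less than $s$. This is a contradiction, and hence $B\subset V_t$.

Thus $B$ is the connected component of $V_t$ containing $x$. We conclude that $V_t$ is a foam and that $h_t$ is finite and affine on its balls. By \eqref{eq:var},
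\begin{equation}\label{eq:tau}
s_t(x)-\|x\|^2=\tau_{V_t}(x)\qquad(x\in\Omega).
\end{equation}

\emph{Step 3: integration.} Fix $x\in\Omega$ and put
\[
\rho(t)=h_t(x)-t\|x\|^2=\min\Bigl\{\sum_j\beta_jg(z_j)+t\sum_j\beta_j\|z_j-x\|^2\Bigr\},
\]
where the minimum is over convex combinations $x=\sum_j\beta_jz_j$ in $X$. On $[0,\infty)$ this function is finite, nondecreasing, concave and upper semicontinuous, hence continuous. We have $x\in V_t$ exactly when $\rho(t)<g(x)$, so the family $(V_t)$ is nonincreasing. By \eqref{eq:tau}, $\tau_{V_t}(x)$ is a supergradient of $\rho$ at $t$. Therefore
\[
\rho(b)=h_0(x)+\int_0^b\tau_{V_t}(x)\,dt .
\]
If $q\in Q$ is a minorant of $g$, then for large $b$ the function $q+b\|\cdot\|^2$ is a convex minorant of $g_b$ on $X$. So $q(x)\le\rho(b)\le g(x)$. Since $g$ is $\Phi$-convex, $\rho(b)\to g(x)$ as $b\to\infty$. This proves \eqref{eq:layer} on $\Omega$ with $h=h_0$. Outside $\Omega$ both sides are $+\infty$.
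\end{proof}

Allowing indefinite quadratics gives the following statement.

\begin{corollary}\label{cor:all}
For a proper $\Phi$-convex function $g$, the following are equivalent.
\begin{enumerate}[label=\roman*.]
\item $P(f,g)=D(f,g)$ for every quadratic $f$ with $f_\infty+g_\infty>0$.
\item $\nu(g)\ge d-1$.
\item For every $\alpha>-g_\infty$, the function $g+\alpha\|\cdot\|^2$ satisfies Theorem~\ref{thm:foam}(ii).
\end{enumerate}
If $d\ge3$ and $g$ is $C^2$ and superquadratic, they hold if and only if each $\nabla^2g(x)$ has the form $\lambda I+vv^{\top}$ with $\lambda\in\R$ and $v\in X$.
\end{corollary}

\begin{proof}
Every quadratic has the form $\|A\cdot\|^2+q$ with $\rank A\le d-1$ and $q\in Q$. So (i) and (ii) are equivalent by Corollary~\ref{cor:meas}. A quadratic $f$ satisfies $f_\infty+g_\infty>0$ exactly when $f-\alpha\|\cdot\|^2$ is convex for some $\alpha>-g_\infty$. So (i) and (iii) are equivalent by Theorem~\ref{thm:foam}. The last condition says that $\mu(g)\ge d-1$. Since $d-1\ge2$, it is equivalent to (ii) by Theorem~\ref{thm:smooth}.
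\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Toy Examples}

\begin{example}
The one-dimensional tests in \cite{BT} use $f(x)=x^4$ and $g(x)=\pm x^2$. Here $g\in Q$, so $\nu(g)=+\infty$ and $\bnu(g)=d$. The criterion then holds for every $f$. In contrast, every real-valued lsc superquadratic function on the line has index $0$, by Lemma~\ref{lem:cells}(iii). Any two such functions therefore have a gap in some position.
\end{example}

\begin{example}
Let $X=(\R^p)^n$ with $p\ge3$, so that $d=np$. Let $A$ have rank $k\le d-3$, and consider the nonconvex quartics
\[
f(x)=(\|x\|^2-1)^2+\|Ax\|^2,\qquad g(x)=\sum_{i=1}^n(\|x_i\|^2-1)^2 .
\]
The Hessian of $f$ is $4(\|x\|^2-1)I+8xx^\top+2A^\top A$. Its lowest eigenspace is $\ker A\cap x^\perp$, so $\mu(f)=d-k-1$. The same computation for each block gives $\mu(g)=p-1$. By Corollary~\ref{cor:smooth}, saddle points exist in every position if and only if $k\le p-2$.
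\end{example}

\begin{example}
For $\gamma\in\R$, the function $(\|x\|^2-\gamma)^2$ has the form \eqref{eq:layer} with
\[
h(x)=\bigl((\|x\|^2-\gamma)_+\bigr)^2,\qquad V_t=\{x:\|x\|^2<\gamma-t/2\}.
\]
So $\nu(\|\cdot\|^4)=d-1$. On the other hand, $\sum_i(x_i^2-1)^2$ has the finite zero set $\{-1,1\}^d$. The corresponding cell is a polytope and has an edge, so $\nu(\sum_ix_i^4)=0$. For $d=2$ both functions have $\mu=1$. Thus $\mu$ cannot distinguish the indices $0$ and $1$ in Theorem~\ref{thm:smooth}.
\end{example}

\subsection{Application}

\begin{example}[Trust regions]
Let $K\subset\R^d$ be compact and nonempty, with $d\ge2$. By Theorem~\ref{thm:foam}, $\iota_K$ has no gap against any convex quadratic if and only if $(\conv K)\setminus K$ is a foam. For sufficiency, take $h=\iota_{\conv K}$ and $V_t=(\conv K)\setminus K$ for all $t$.

There is no gap against any quadratic, convex or not, if and only if $K$ is a point or a closed ball with a foam inside it removed. For necessity, apply Theorem~\ref{thm:foam} to $\iota_K-\|\cdot\|^2$. The open set $V_0\subset\conv K$ contains every non-extreme point of $\conv K$. Unless $K$ is a point, $V_0$ is therefore the nonempty interior of $\conv K$, and being connected it is a single ball $B$. For sufficiency, a point is covered by Corollary~\ref{cor:all}(ii). For a ball $B$, only nonconvex quadratics remain, so it is enough to represent $\iota_K-\alpha\|\cdot\|^2$ with $\alpha>0$. Take $h$ affine on $\overline B$ and infinite elsewhere, $V_t=B$ for $t<\alpha$, and $V_t=\overline B\setminus K$ for $t\ge\alpha$. In the plane, sets of this kind occur in Banchoff's work on the spherical two-piece property \cite{Ban}.
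\end{example}

\begin{example}[Binary tomography]
The model in \cite{BT} adds the penalty $g(x)=\sum_{i=1}^d|x_i^2-1|$ to a least squares term. We have $g_\infty=1$, and the zero set of $g$ is $\{-1,1\}^d$. As above, this gives $\nu(g)=0$. By Corollary~\ref{cor:meas}, a single measurement can produce a gap even when quadratic multipliers are allowed.

For an explicit instance, let $d\ge2$ and $f(x)=2x_1^2$. Then $P(f,g)=1$. If $f+\phi$ is bounded below, then $a\le0$, so $\phi$ is convex. With $z=(0,1,\dots,1)$ and $z^\pm=(\pm1,1,\dots,1)$, we get
\[
\inf(f+\phi)+\inf(g-\phi)\le\phi(z)-\tfrac12\bigl(\phi(z^+)+\phi(z^-)\bigr)\le0 .
\]
Hence $D(f,g)=0$. For this penalty, the existence of a saddle point thus depends on the data. The penalty $\bigl|\|x\|^2-d\bigr|$ behaves differently. It has the form \eqref{eq:layer}, with $h=(\|\cdot\|^2-d)_+$, $V_t=B(0,\sqrt d)$ for $t<1$, and $V_t=\emptyset$ for $t\ge1$. So it has no gap against any least squares term.
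\end{example}

\end{document}
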